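# Asymptotic theory of the quadratic assignment procedure without non-degeneracy

Claude

*Autonomous unpublished manuscript*

## Abstract

The quadratic assignment procedure (QAP) tests for association between networks by relabeling the units of one of them. Shi and Ding proved that studentized QAP is exact under the strong null hypothesis of independence and asymptotically valid under the weak null hypothesis of zero correlation. They assumed non-degenerate kernels with fourth-moment envelopes and left the degenerate case open. We show that (a) their theorem for two networks holds for general non-degenerate exchangeable arrays under second moments, and (b) under degeneracy the type one error rate of their test can tend to one, even for bounded data. Our main result is that (c) QAP with a studentized block statistic has both guarantees with no non-degeneracy condition. This holds for partial regression coefficients, and uniformly over classes defined by the moments of a single dyad. Under the conditions of Shi and Ding, the new test is asymptotically equivalent to theirs. For two networks, it attains the best detection rate of any uniformly valid test.

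## 1 Introduction to QAP under degeneracy

Dyads that share a unit are dependent. QAP accounts for this by comparing a statistic with its values after the units of one network are relabeled (Mantel, 1967; Hubert and Schultz, 1976). Its regression version, MRQAP, also adjusts for other networks (Krackhardt, 1988; Dekker et al., 2007).

Shi and Ding (2024) developed the asymptotic theory of these tests, extending the work on studentized permutation tests for independent data (Janssen, 1997; Chung and Romano, 2013; DiCiccio and Romano, 2017). They showed that studentization gives the sampling and permutation distributions a common limit. Dekker and Krause (2026) studied Poisson versions by algebra and simulation.

Three questions remain. First, Shi and Ding require the first-order projections of both networks, and of their product, to be non-constant. They list the removal of this condition as their first open problem. The condition fails for an Erdős–Rényi network, for a same-group indicator with balanced groups, and for distances between uniform points on a circle. Second, they conjecture that their two-network theory survives the addition of dyad-level errors. Third, their guarantees concern one fixed law and do not address optimality.

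We answer these questions.

1. We prove the conjectured extension of their theorem, and reduce fourth-moment envelopes to second moments (Theorem 3.1).
2. We show that their test can reject a true weak null hypothesis with probability tending to one when either non-degeneracy condition fails (Proposition 3.1).
3. We show that the same permutations, applied to a block statistic, give a test that is exact under the strong null hypothesis and uniformly asymptotically exact under the weak one, with or without degeneracy (Theorems 4.1–4.3). Theorem 5.1 proves its optimality.

Several ingredients come from earlier work. Restoring normality by omitting terms of a U-statistic goes back to Blom (1976) and Janson (1984). Zaremba et al. (2013) used disjoint blocks for kernel tests, and Du et al. (2024) used incomplete U-statistics for networks. Menzel (2021), Davezies et al. (2025) and Le Minh (2026) studied inference for degenerate two-way arrays. The closest work on the sampling side is Hounyo et al. (2026). They obtained uniformly exact inference from random matchings, and proved a lower bound that corresponds to the rate in our Theorem 5.1 with four moments. These papers do not treat QAP. A sampling limit is not enough for QAP: in Example 3.1 the normal approximation is valid while the permutation test fails completely. Our main task is therefore to find the permutation distribution.

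Section 2 gives the model. Section 3 treats the statistic of Shi and Ding, Section 4 the block statistic, and Section 5 optimality. Section 6 discusses limitations. The supplementary material proves all results.

**Notation.** Write $(k)_j=k(k-1)\cdots(k-j+1)$. For an array $(u_{ij})$, let $\bar u=(n)_2^{-1}\sum_{i\ne j}u_{ij}$ and $\bar u_i=(n-1)^{-1}\sum_{j\ne i}u_{ij}$. Diagonal entries are always zero. Permutations of $[n]=\{1,\dots,n\}$ are uniform and independent of the data unless stated otherwise. The symbols $\mathbb P^\pi$ and $\mathbb E^\pi$ condition on the data. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ for the $L^2$ norm, $\Phi$ for the standard normal distribution function, and UI for "uniformly integrable".

## 2 Basic setting and model

We observe an outcome network $A=(a_{ij})$, networks of interest $B=(b_{ij})$ with $b_{ij}\in\mathbb R^p$, and control networks $C=(c_{ij})$ with $c_{ij}\in\mathbb R^q$. The dimensions $p\geq1$ and $q\ge0$ are fixed.

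**Assumption 2.1.** For $i\neq j$,
$$(a_{ij},b_{ij},c_{ij})=F(U_i,U_j,U_{ij}),$$
where $F$ is symmetric in its first two arguments. The $U_i$ are i.i.d., the $U_{ij}=U_{ji}$ are i.i.d. over $i<j$, and the two families are independent. All entries have finite variances.

This is the general form of a symmetric, dissociated, jointly exchangeable array (Hoover, 1979; Aldous, 1981). It contains all the models of Shi and Ding, and we impose it throughout. The law may depend on $n$. If it does not, we call it *fixed* and take the data from one infinite array.

Let $z_{ij}=(1,c_{ij}^\top)^\top$. Let $e_{ij}$ and $x_{ij}$ be the residuals of $a_{ij}$ and $b_{ij}$ from their population least-squares projections on $z_{ij}$. Define
$$\phi_{ij}=e_{ij}x_{ij},\qquad \theta=\mathbb E\phi_{12},\qquad H_1=\operatorname{Var}\{\mathbb E(\phi_{12}\mid U_1)\},\qquad H_2=\operatorname{Var}(\phi_{12}).$$
The partial regression coefficient of $b$ is $(\mathbb Ex_{12}x_{12}^\top)^{-1}\theta$. We do not assume a linear model. The hypotheses are
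$$\mathrm H_{0\mathrm w}:\theta=0\qquad\text{and}\qquad \mathrm H_{0\mathrm s}:B\text{ is independent of }(A,C).$$
For a scalar array $u$, put $\eta_{1,u}=\operatorname{Var}\{\mathbb E(u_{12}\mid U_1)\}$ and $\eta_{2,u}=\operatorname{Var}(u_{12})$. The array is *degenerate* if $\eta_{1,u}=0$.

**Definition 2.1 (QAP).** For a statistic $W=W(A,B,C)$, let $W^\pi=W(A,B_\pi,C)$ with $B_\pi=(b_{\pi(i)\pi(j)})$. The permutation distribution is $\mathcal L(t;W^\pi)=\mathbb P^\pi(W^\pi\le t)$, and the $p$-value is $p_W=\mathbb P^\pi(W^\pi\ge W)$.

This is the permute-$b$ strategy that Shi and Ding recommend. Under $\mathrm H_{0\mathrm s}$, relabeling $B$ preserves the law of the data. Hence, for every statistic, QAP is *finite-sample exact*: $\mathbb P(p_W\le\alpha)\le\alpha$, with equality after the usual randomization at the critical value.

## 3 Theory for QAP with the studentized Pearson correlation

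In this section $p=1$ and $q=0$. Up to a deterministic factor tending to one, the statistic of Shi and Ding is
$$T=\frac{R}{2(\sum_iR_i^2)^{1/2}},\qquad R_i=\sum_{j\ne i}(a_{ij}-\bar a)(b_{ij}-\bar b),\qquad R=\sum_iR_i,$$
with $0/0=0$.

### 3.1 Non-degenerate arrays

**Theorem 3.1 (Permutation and sampling distributions of $T$).** Let the law be fixed.

1. If $\eta_{1,a}\eta_{1,b}>0$, then $\sup_t|\mathcal L(t;T^\pi)-\Phi(t)|\to0$ almost surely.
2. Under $\mathrm H_{0\mathrm w}$, if $\mathbb E\phi_{12}^2<\infty$ and $\eta_{1,\phi}>0$, then $T=\sqrt n\,\bar\phi/(2\eta_{1,\phi}^{1/2})+o_{\mathbb P}(1)\rightsquigarrow\mathcal N(0,1)$.

Part 1 is the conclusion of Theorem 3.4 of Shi and Ding, now with dyad-level errors and without envelopes or fourth moments. Part 2 is essentially classical (Silverman, 1976).

### 3.2 Degenerate arrays

Let $\xi_i$ be i.i.d. uniform signs. Both examples below are bounded, have no dyad-level errors, and satisfy $\mathrm H_{0\mathrm w}$.

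**Example 3.1 (Two balanced groups).** Let $a_{ij}=\xi_i\xi_j$ and $b_{ij}=\xi_i+\xi_j$. Then $\phi_{ij}=\xi_i+\xi_j$, so $\eta_{1,\phi}=\eta_{1,b}=1$ and $\eta_{1,a}=0$.

**Example 3.2 (Opposite endpoints).** Let $\omega_i$ be i.i.d. uniform angles, independent of the signs. Put $d_{ij}=(\xi_i-\xi_j)\operatorname{sign}\{\sin(\omega_i-\omega_j)\}$ and
$$a_{ij}=\xi_i+\xi_j+d_{ij},\qquad b_{ij}=\xi_i+\xi_j-d_{ij}.$$
Thus $a_{ij}/2$ is the sign of one endpoint and $b_{ij}/2$ is the sign of the other. Then $\phi_{ij}=4\xi_i\xi_j$, so $\eta_{1,a}=\eta_{1,b}=1$ and $\eta_{1,\phi}=0$.

**Proposition 3.1 (Failure of studentized QAP).** In both examples, $p_{|T|}\to0$ in probability. In Example 3.2, moreover, $\mathbb P(R<0)\to1$ while $\mathbb P^\pi(R^\pi<0)\to1/2$ almost surely.

By the last statement, no positive variance estimator can align the sampling and permutation distributions of the Pearson correlation. We therefore change the numerator.

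## 4 QAP and MRQAP with a block statistic

### 4.1 Test statistic and its asymptotic distribution

Choose a block size $\ell=\ell_n\ge2$. Put $m=\lfloor n/\ell\rfloor$ and $I_g=\{(g-1)\ell+1,\dots,g\ell\}$ for $g\le m$. In practice, the units should first be put in random order. Let $\hat e$ and $\hat x$ be the least-squares residuals of $a$ and $b$ on $z$, fitted on all dyads. Define
$$S_g=\sum_{i\ne j\in I_g}\hat e_{ij}\hat x_{ij},\qquad W=\Big(\sum_gS_g\Big)^\top\Big(\sum_gS_gS_g^\top\Big)^{-}\Big(\sum_gS_g\Big),$$
using the Moore–Penrose inverse. For $p=1$, the signed root is $T_{\mathrm B}=\sum_gS_g/(\sum_gS_g^2)^{1/2}$. QAP keeps the blocks fixed and uses all $n!$ permutations of $B$.

Nonsingular affine transformations of $a$, $b$ or $c$ change neither $W$ nor $W^\pi$. We assume $\mathbb Ee_{12}^2>0$ and that $\operatorname{Var}(b_{12})$ and $\operatorname{Var}(c_{12})$ are nonsingular. Dropping the subscript $12$, we can then normalize so that
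$$\mathbb Ezz^\top=I,\qquad \mathbb Ee^2=1,\qquad \mathbb Eb=0,\qquad \mathbb Ebb^\top=I.$$

**Assumption 4.1.** We have $m\to\infty$ and, for a constant $K$,
$$H_2\succeq K^{-1}I,\qquad \mathbb E\|\phi\|^2\le K,\qquad \mathbb E\{\|z\|^2(e^2+\|x\|^2)\}\le K.\tag{4.1}$$
In addition, one of the following holds.

- **(F)** The law is fixed.
- **(L)** For every $\epsilon>0$ and each $\zeta\in\{z_{12},e_{12},b_{12},\phi_{12},e_{12}b_{34}\}$, we have $\ell\,\mathbb E[\|\zeta\|^2\mathbf 1\{\|\zeta\|^2>\epsilon m\}]\to0$.

No first-order projection appears in this assumption. For two non-constant networks with a fixed law, it asks only that $0<\operatorname{Var}(\phi)<\infty$ and $m\to\infty$. Condition (L) allows drifting and sparse laws. For example, it holds if the normalized covariates are uniformly bounded and $a$ is binary with density $\rho_n\le1/2$, provided $\ell=o(n\rho_n)$.

Define
$$V_n=\frac{2H_2+4(\ell-2)H_1}{m\ell(\ell-1)},\qquad \mu_n=V_n^{-1/2}\theta.$$

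**Theorem 4.1 (Sampling distribution of $W$).** Let Assumption 4.1 hold.

1. If $\mu_n\to\mu$, then $W\rightsquigarrow\chi^2_p(\|\mu\|^2)$, and $T_{\mathrm B}\rightsquigarrow\mathcal N(\mu,1)$ for $p=1$. If $\|\mu_n\|\to\infty$, then $W\to\infty$ in probability.
2. If $\mu_n=O(1)$ and $\ell\,\lambda_{\min}(H_1)\to\infty$, then $W=n\bar\phi^\top(4H_1)^{-1}\bar\phi+o_{\mathbb P}(1)$.

The expansion in part 2 involves all dyads and does not depend on the blocks. The setting of Shi and Ding is a fixed law with fourth moments and nonsingular $H_1$. There, part 2 applies under $\mathrm H_{0\mathrm w}$ whenever $\ell,m\to\infty$. Their Wald statistic has the same expansion, by the Frisch–Waugh–Lovell theorem and the consistency of their variance estimator. In particular, $W-T^2\to0$ in probability for two networks.

### 4.2 Permutation distribution and validity

**Theorem 4.2 (Permutation distribution of $W$).** Under Assumption 4.1, whether or not $\mathrm H_{0\mathrm w}$ holds,
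$$\sup_t\big|\mathcal L(t;W^\pi)-\mathbb P(\chi^2_p\le t)\big|\to0\quad\text{in probability}.$$
For $p=1$, the same holds for $T_{\mathrm B}^\pi$ with limit $\Phi$.

For $2\le s<\infty$, call a class of laws *$s$-regular* if (4.1) holds with a common $K$ and $\|z\|^s$, $|e|^s$, $\|b\|^s$ and $\|\phi\|^s$ are UI over the class. This restricts only the law of one dyad. The following is our main result.

**Theorem 4.3 (Validity without non-degeneracy).** QAP with $W$ is finite-sample exact under $\mathrm H_{0\mathrm s}$. Under $\mathrm H_{0\mathrm w}$ and Assumption 4.1, $p_W\rightsquigarrow\mathrm{Unif}(0,1)$. If $\mathcal P_0$ is an $s$-regular class satisfying $\mathrm H_{0\mathrm w}$ and $\ell=O(n^{1-2/s})$, then
$$\sup_{P\in\mathcal P_0}\ \sup_{0\le\alpha\le1}\big|P(p_W\le\alpha)-\alpha\big|\to0.$$

Table 1 compares the two statistics.

**Table 1.** QAP with the two studentized statistics.

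| Criterion | $T$ | $W$ |
|---|---|---|
| Finite-sample exact under $\mathrm H_{0\mathrm s}$? | YES | YES |
| Asymptotically exact under a non-degenerate $\mathrm H_{0\mathrm w}$? | YES | YES |
| Asymptotically valid under a degenerate $\mathrm H_{0\mathrm w}$? | NO | **YES** |
| Uniformly valid over $s$-regular classes? | NO | **YES** |
| Invariant to the order of the units? | YES | NO |

## 5 Optimality of QAP with the block statistic

Under degeneracy, $W$ converges more slowly than the average over all dyads. We show that every uniformly valid test must accept this loss.

Let $p=1$ and $q=0$, so that $\theta=\theta_n$ is the correlation of $a$ and $b$. Fix $\alpha\in(0,1)$. Call a possibly randomized test *$s$-valid* if its rejection probability has limit superior at most $\alpha$ along every $s$-regular sequence of laws satisfying $\mathrm H_{0\mathrm w}$. Put
$$r_n=(\eta_{1,\phi}/n)^{1/2}+n^{1/s-1}.$$

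**Theorem 5.1 (Optimal power and block size).** Consider any $s$-regular sequence of laws. In parts 1 and 3, take $\ell\asymp n^{1-2/s}$.

1. If $|\theta_n|/r_n\to\infty$, the power of QAP with $W$ tends to one.
2. If $\theta_n/r_n\to0$, every $s$-valid test has power at most $\alpha+o(1)$.
3. Suppose $n^{1-2/s}\eta_{1,\phi}\to\infty$ and $\sqrt n\,\theta_n/(2\eta_{1,\phi}^{1/2})\to\mu\in[0,\infty)$. Every $s$-valid test has power at most $\Phi\{\mu-\Phi^{-1}(1-\alpha)\}+o(1)$. One-sided QAP with $T_{\mathrm B}$ is $s$-valid and attains this bound.
4. Among block sizes with $m\to\infty$, QAP with $W$ is $s$-valid if and only if $\ell=O(n^{1-2/s})$.

With four moments, the optimal block size has order $\sqrt n$ and the degenerate rate is $n^{-3/4}$. Hounyo et al. (2026) found this exponent for the worst-case length of confidence intervals for a two-way mean. Theorem 5.1 covers every $s$ and holds along every regular sequence of alternatives.

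## 6 Discussion

Non-degeneracy cannot be dropped for QAP with the studentized Pearson correlation. It can be dropped for QAP with the block statistic, at no first-order cost in the setting of Shi and Ding.

Some limitations remain. First, $W$ depends on the partition into blocks, and we have shown this dependence to vanish only under the conditions of Theorem 4.1(2). Second, Theorem 4.2 gives convergence in probability. This suffices for all statements on size and power, but it is weaker than the almost sure convergence in Theorem 3.1. Third, we give no error rates or simulations, so accuracy in small networks remains to be studied.

## References

Aldous, D. J. (1981). Representations for partially exchangeable arrays of random variables. *J. Multivariate Anal.* 11, 581–598.

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* 27, 1115–1122.

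Barbour, A. D. and Chen, L. H. Y. (2005). The permutation distribution of matrix correlation statistics. In *Stein's Method and Applications*. World Scientific.

Blom, G. (1976). Some properties of incomplete U-statistics. *Biometrika* 63, 573–580.

Bloznelis, M. and Götze, F. (2001). Orthogonal decomposition of finite population statistics and its applications to distributional asymptotics. *Ann. Statist.* 29, 899–917.

Chung, E. and Romano, J. P. (2013). Exact and asymptotically robust permutation tests. *Ann. Statist.* 41, 484–507.

Davezies, L., D'Haultfœuille, X. and Guyonvarch, Y. (2025). Analytic inference with two-way clustering. Preprint.

Dekker, D., Krackhardt, D. and Snijders, T. A. B. (2007). Sensitivity of MRQAP tests to collinearity and autocorrelation conditions. *Psychometrika* 72, 563–581.

Dekker, D. and Krause, R. W. (2026). Permutation tests for Poisson network regression: double semi-partialling, studentized statistics and actor effects. arXiv:2611.34219.

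DiCiccio, C. J. and Romano, J. P. (2017). Robust permutation tests for correlation and regression coefficients. *J. Amer. Statist. Assoc.* 112, 1211–1220.

Du, W., Zhang, Y. and Zhou, W. (2024). Optimal nonparametric inference on network effects with dependent edges. arXiv:2401.03072.

Eagleson, G. K. and Weber, N. C. (1978). Limit theorems for weakly exchangeable arrays. *Math. Proc. Cambridge Philos. Soc.* 84, 123–130.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. *Ann. Math. Statist.* 23, 169–192.

Hoover, D. N. (1979). Relations on probability spaces and arrays of random variables. Preprint, Institute for Advanced Study.

Hounyo, U., Lin, J., Song, X. and Wang, H. (2026). Uniform inference for two-way clustered data. arXiv:2611.16584.

Hubert, L. and Schultz, J. (1976). Quadratic assignment as a general data analysis strategy. *Brit. J. Math. Statist. Psych.* 29, 190–241.

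Janson, S. (1984). The asymptotic distributions of incomplete U-statistics. *Z. Wahrsch. verw. Gebiete* 66, 495–505.

Janssen, A. (1997). Studentized permutation tests for non-i.i.d. hypotheses and the generalized Behrens–Fisher problem. *Statist. Probab. Lett.* 36, 9–21.

Krackhardt, D. (1988). Predicting with networks: nonparametric multiple regression analysis of dyadic data. *Social Networks* 10, 359–381.

Le Minh, T. (2026). Uniform inference for U-statistics of exchangeable arrays under degeneracy. arXiv:2611.11388.

Mantel, N. (1967). The detection of disease clustering and a generalized regression approach. *Cancer Res.* 27, 209–220.

Menzel, K. (2021). Bootstrap with cluster-dependence in two or more dimensions. *Econometrica* 89, 2143–2188.

Shi, L. and Ding, P. (2024). Asymptotic theory of the quadratic assignment procedure for dyadic data analysis. arXiv:2411.00947.

Silverman, B. W. (1976). Limit theorems for dissociated random variables. *Adv. Appl. Probab.* 8, 806–819.

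Zaremba, W., Gretton, A. and Blaschko, M. (2013). B-test: a non-parametric, low variance kernel two-sample test. *Adv. Neural Inf. Process. Syst.* 26.

# Supplementary material

Section A treats exchangeable arrays, Section B treats permutation statistics, and Section C proves the main results.

## A Results on exchangeable arrays

For a square-integrable scalar array $u$ of the form in Assumption 2.1, define
$$u^{(1)}(U_1)=\mathbb E(u_{12}\mid U_1)-\mathbb Eu_{12},\qquad u^\circ_{ij}=u_{ij}-\mathbb Eu_{12}-u^{(1)}(U_i)-u^{(1)}(U_j).$$
Then $\mathbb E(u^\circ_{ij}\mid U_j)=0$ and $2\eta_{1,u}\le\eta_{2,u}$. Counting pairs of dyads gives
$$\operatorname{Var}\Big(\sum_{i\ne j\le k}u_{ij}\Big)=2(k)_2\eta_{2,u}+4(k)_3\eta_{1,u}\le\frac{2(k)_2^2\,\eta_{2,u}}k.\tag{A.1}$$
The entries of row $i$ are i.i.d. given $U_i$, so
$$\mathbb E\{\bar u_i-\mathbb Eu_{12}-u^{(1)}(U_i)\}^2\le\eta_{2,u}/(n-1).\tag{A.2}$$
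We also use the strong law of Eagleson and Weber (1978): under a fixed law, the average over all $k$-tuples of distinct units of an integrable function of their subarray converges almost surely to its mean.

Let $G_t(y)=y^2\mathbf 1\{y^2>t\}$. Then
$$G_{4t}(y+y')\le4G_t(y)+4G_t(y').\tag{A.3}$$
For $k=k_n\to\infty$, call an $L^2$-bounded sequence $X=X_n$ *$k$-Lindeberg* if $\mathbb EG_{\epsilon k}(X)\to0$ for all $\epsilon>0$. Equivalently, there is $X'$ with
$$\|X-X'\|_2\to0\qquad\text{and}\qquad\mathbb EX'^4=o(k).$$
For one direction, take $X'=X\mathbf 1\{X^2\le\epsilon_nk\}$ with $\epsilon_n\to0$ slowly. For the other, use (A.3) and $G_t(y)\le y^4/t$. Linear combinations with bounded coefficients preserve the property.

**Lemma A.1 (Lindeberg condition for a block sum).** Let $m\to\infty$. Let $\psi$ be a centered scalar array with variance bounded away from zero and infinity. Assume one of the following:

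- (a) $\ell\,\mathbb EG_{\epsilon m}(\psi_{12})\to0$ for all $\epsilon>0$;
- (b) $\psi_{12}^2$ is UI, and $\ell\|\psi^{(1)}-f\|_2^2\to0$ for some $f$ such that $f^2/\mathbb Ef^2$ is UI, with $0/0=0$.

Let $X=\sum_{i\ne j\le\ell}\psi_{ij}$. Then $X/\|X\|_2$ is $m$-Lindeberg.

*Proof.* Put $v=1+\ell\eta_{1,\psi}$ and $h=(\ell/v)^{1/2}\psi^{(1)}$. Then $\|h\|_2\le1$, and $\|X\|_2^2\asymp\ell^2v$ by (A.1). Moreover,
$$\frac X{\ell\sqrt v}=\frac{2(\ell-1)}{\ell}\,\ell^{-1/2}\sum_{i\le\ell}h(U_i)+v^{-1/2}\,\ell^{-1}\sum_{i\ne j\le\ell}\psi^\circ_{ij}.$$

*The linear term.* Under (a), let $\psi'=\psi\mathbf 1\{\psi^2\le\epsilon_nm\}$, with $\epsilon_n\to0$ so slowly that $\ell\|\psi-\psi'\|_2^2\to0$. Then $h'=(\ell/v)^{1/2}\psi'^{(1)}$ satisfies
$$\mathbb Eh'=0,\qquad h'^2\le4\epsilon_nn,\qquad\|h-h'\|_2\to0.\tag{A.4}$$
Under (b), $h$ is within $o(1)$ in $L^2$ of $(\ell/v)^{1/2}f$, whose square is UI. In both cases there is therefore a centered $h'$ with $\|h-h'\|_2\to0$ and $\mathbb Eh'^4=o(n)$. Replacing $h$ by $h'$ changes the linear term by $o(1)$ in $L^2$, and
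$$\mathbb E\Big\{\ell^{-1/2}\sum_{i\le\ell}h'(U_i)\Big\}^4\le3\|h'\|_2^4+\mathbb Eh'^4/\ell=o(m).$$

*The degenerate term.* In both cases $\psi_{12}$ is $m$-Lindeberg. Take a truncation $\psi'$ with $\|\psi-\psi'\|_2\to0$ and $\mathbb E\psi'^4=o(m)$. By (A.1), replacing $\psi^\circ$ by $\psi'^\circ$ changes this term by $o(1)$ in $L^2$. A product of four entries of $\psi'^\circ$ has mean zero if some unit occurs in only one factor. Only $O(\ell^4)$ products remain, and each has mean $O(\mathbb E\psi'^4)$. Hence $\mathbb E(\ell^{-1}\sum\psi'^\circ_{ij})^4=o(m)$. ∎

## B Results on permutation statistics

The first lemma is a known consequence of the orthogonal decomposition for finite populations (see Bloznelis and Götze, 2001). We include the standard argument by inclusion operators.

**Lemma B.1 (Conditioning on a subset).** Let $1\le\ell\le r\le n$. Let $\mathcal R$ be a uniform $r$-subset of $[n]$, and let $J$ be a uniform $\ell$-tuple of distinct elements of $\mathcal R$. For every $f$,
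$$\operatorname{Var}[\mathbb E\{f(J)\mid\mathcal R\}]\le(\ell/r)\operatorname{Var}\{f(J)\}.$$

*Proof.* After averaging over orderings and centering, $f$ is a zero-sum function of $\ell$-subsets. Let $M_k$ map functions of $k$-subsets to functions of $(k+1)$-subsets by $(M_kf)(S)=\sum_{i\in S}f(S\setminus\{i\})$. Comparing matrix entries gives
$$M_k^\top M_k=M_{k-1}M_{k-1}^\top+(n-2k)I.$$
Both $M_k$ and $M_k^\top$ preserve zero sums, so they have a common squared norm $\kappa_k$ on zero-sum functions. We have $\kappa_0=0$ and $\kappa_k\le\kappa_{k-1}+n-2k$. Hence $\kappa_k\le k(n-k-1)$.

Conditioning on a superset with one more element applies $M_k/(k+1)$. This multiplies the variance by at most
$$\frac{\kappa_k\binom nk}{(k+1)^2\binom n{k+1}}\le\frac k{k+1}.$$
Multiply over $k=\ell,\dots,r-1$. ∎

**Lemma B.2 (Central limit theorem for permuted blocks).** Let $\ell\ge1$ and $m\to\infty$. For fixed $d$, let $\pi_1,\dots,\pi_d$ be independent permutations, and let $X_g=f_n(\pi_1|_{I_g},\dots,\pi_d|_{I_g})$, where each restriction is read as an $\ell$-tuple. Suppose that $\mathbb EX_1^2=1$, that $X_1$ is $m$-Lindeberg, and that $\mathbb E(X_1\mid\pi_j)=0$ for each $j$. Then
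$$m^{-1/2}\sum_gX_g\rightsquigarrow\mathcal N(0,1),\qquad m^{-1}\sum_gX_g^2\to1\ \text{ in probability}.$$

*Proof.* Let $\mathcal F_g$ be generated by the restrictions to the first $g$ blocks, and put $k_g=m-g+1$. Given $\mathcal F_{g-1}$, the tuples $\pi_j|_{I_g}$ are independent uniform samples from the sets of unused values. These sets are independent and uniform, of size at least $k_g\ell$.

On functions of block $g$, conditioning on $\mathcal F_{g-1}$ is therefore the $d$-fold tensor power of the operator in Lemma B.1. Split each tensor factor into constants and centered functions. A component with $j$ centered factors has its norm multiplied by at most $k_g^{-j/2}$, and distinct components remain orthogonal. By hypothesis, $X_g$ has only components with $j\ge2$. Thus, with $\nu_g=\mathbb E(X_g\mid\mathcal F_{g-1})$ and any function $Y_g$ of block $g$,
$$\|\nu_g\|_2\le k_g^{-1},\qquad\|\mathbb E(Y_g\mid\mathcal F_{g-1})-\mathbb EY_g\|_2\le k_g^{-1/2}\|Y_g\|_2.$$
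The first bound gives $m^{-1/2}\sum_g\mathbb E|\nu_g|\le(1+\log m)/\sqrt m$ and $m^{-1}\sum_g\mathbb E\nu_g^2\le2/m$.

Take $Y_g=X_g^2\mathbf 1\{X_g^2\le\epsilon m\}$. Then $\mathbb EY_g^2\le\epsilon m$ and $\mathbb E|X_g^2-Y_g|\to0$, uniformly in $g$. Since $\sum_gk_g^{-1/2}\le2\sqrt m$,
$$\limsup_n\mathbb E\Big|m^{-1}\sum_g\mathbb E(X_g^2\mid\mathcal F_{g-1})-1\Big|\le2\sqrt\epsilon.$$
Also, $m^{-1}\sum_g\{Y_g-\mathbb E(Y_g\mid\mathcal F_{g-1})\}$ has variance at most $\epsilon$. As $\epsilon$ is arbitrary, both $m^{-1}\sum_gX_g^2$ and $m^{-1}\sum_g\operatorname{Var}(X_g\mid\mathcal F_{g-1})$ tend to one in probability.

By (A.3), the martingale differences $m^{-1/2}(X_g-\nu_g)$ satisfy the Lindeberg condition. The sum of such an array is asymptotically standard normal when its total conditional variance tends to one (Hall and Heyde, 1980, Corollary 3.1, with constant limiting variance). ∎

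**Lemma B.3 (Coupling with independent sampling).** Let $n\ge4$ and $2\le\ell\le n$. Let $u,w$ be deterministic symmetric matrices with $\bar u=\bar w=0$ and $\overline{u^2}=\overline{w^2}=1$. For independent permutations $\sigma,\pi$, put
$$X=\sum_{i\ne j\le\ell}u_{\sigma(i)\sigma(j)}w_{\pi(i)\pi(j)}.$$
Put $X^*=\sum_{i\ne j\le\ell}\psi^*_{ij}$, where $\psi^*_{ij}=u_{\sigma^*(i)\sigma^*(j)}w_{\pi^*(i)\pi^*(j)}$ and all $\sigma^*(i),\pi^*(i)$ are i.i.d. uniform on $[n]$. There is a coupling under which each of $\mathbb EX^2$, $\mathbb EXX^*$ and $\mathbb EX^{*2}$ equals
$$\{2(\ell)_2+4(\ell)_3h_uh_w\}\{1+O(\ell/n)\},\qquad h_u=n^{-3}\sum_i\Big(\sum_ju_{ij}\Big)^2\le1,$$
with absolute constants. In particular, $\|X-X^*\|_2/\|X^*\|_2\to0$ if $\ell/n\to0$.

*Proof.* Let $\gamma_1=\mathbb Eu_{\sigma(1)\sigma(2)}u_{\sigma(1)\sigma(3)}$ and $\gamma_0=\mathbb Eu_{\sigma(1)\sigma(2)}u_{\sigma(3)\sigma(4)}$. Expanding the squared row sums and the squared total gives
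$$n^3h_u=(n)_2+(n)_3\gamma_1,\qquad0=2(n)_2+4(n)_3\gamma_1+(n)_4\gamma_0.$$
Hence $\gamma_1=h_u+O(1/n)$ and $\gamma_0=O(1/n)$.

Draw $J_1,\dots,J_\ell$ i.i.d. uniform on $[n]$, independently of $\sigma$. Set $\tau(i)=\min\{j:J_j=J_i\}$ and $\sigma^*=\sigma\circ\tau$. Then $\sigma^*$ has the law of $J$, because given $\tau$ both assign uniform distinct values to the same tie classes. Construct $\pi^*$ from $\pi$ in the same way, independently.

For $\rho,\rho'\in\{\sigma,\sigma^*\}$, consider the mean of $u_{\rho(i)\rho(j)}u_{\rho'(k)\rho'(l)}$ given $J$. It is at most one in absolute value. Outside an event of probability $O(1/n)$, distinct indices among $i,j,k,l$ have distinct values of $J$. The two pairs can then overlap only through a shared index, and they do so whenever $\tau$ fixes that index. Since $\mathbb P\{\tau(i)\ne i\}\le\ell/n$, the unconditional mean is

- $1+O(\ell/n)$ if the dyads $\{i,j\}$ and $\{k,l\}$ coincide;
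- $h_u\{1+O(\ell/n)\}+O(1/n)$ if they share one unit;
- $O(1/n)$ if they are disjoint.

Multiply by the corresponding means for $w$ and sum. Each of the three moments equals
$$\{2(\ell)_2+4(\ell)_3h_uh_w\}\{1+O(\ell/n)\}+O(\ell^3/n+\ell^4/n^2).$$
The last term is $(\ell)_2\,O(\ell/n)$. ∎

## C Proofs of the main results

### C.1 Proof of Theorem 3.1

**Part 1.** Put $u=a-\bar a$ and $w=b-\bar b$. The strong law, applied to pairs and triples of units, gives the following almost surely. We have $\overline{u^2}=O(1)$ and $n^{-1}\sum_i\bar u_i^2\to\eta_{1,a}$, and the empirical laws of $u_{ij}^2$ are UI. By Jensen's inequality, the empirical laws of $\bar u_i^2$ are also UI. The same holds for $w$. Fix such a realization.

Given $\pi(i)=k$, the row sum $R_i^\pi$ is a linear permutation statistic. Its mean is $(n-1)\bar u_i\bar w_k$, and its variance is at most $(n-2)^{-1}\sum_ju_{ij}^2\sum_lw_{kl}^2$. Therefore
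$$\mathbb E^\pi\sum_i\{R_i^\pi-(n-1)\bar u_i\bar w_{\pi(i)}\}^2=O(n^2).$$
The decomposition of Barbour and Chen (2005), stated as Lemma C.1 by Shi and Ding, gives
$$R^\pi=\frac{2(n-1)^2}{n-2}\sum_i\bar u_i\bar w_{\pi(i)}+\Delta,\qquad\mathbb E^\pi\Delta^2\le\frac{2(n)_2^2\,\overline{u^2}\,\overline{w^2}}{n(n-3)}=O(n^2).$$
Using the triangle inequality in the denominator,
$$T^\pi=\frac{\{1+o(1)\}\,n^{-1/2}\sum_i\bar u_i\bar w_{\pi(i)}+o_{\mathbb P^\pi}(1)}{(n^{-1}\sum_i\bar u_i^2\bar w_{\pi(i)}^2)^{1/2}+o_{\mathbb P^\pi}(1)}.$$
Replacing $\bar u_i$ by $\bar u_{\sigma(i)}$, for an independent permutation $\sigma$, preserves the joint law of the two sums. Apply Lemma B.2 with $\ell=1$, $d=2$ and $X_i$ proportional to $\bar u_{\sigma(i)}\bar w_{\pi(i)}$. Pólya's theorem gives uniformity in $t$.

**Part 2.** We have $R/(n)_2=\bar\phi-\bar e\bar x$ and $R_i/(n-1)=\bar\phi_i-\bar e\bar x_i-\bar x\bar e_i+\bar e\bar x$. By (A.1), $\bar e$ and $\bar x$ are $O_{\mathbb P}(n^{-1/2})$. By (A.2),
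$$n^{-1}\sum_i\{R_i/(n-1)-\phi^{(1)}(U_i)\}^2=O_{\mathbb P}(1/n).$$
Hence $n^{-3}\sum_iR_i^2\to\eta_{1,\phi}$ in probability, which gives the expansion. Finally, $\bar\phi=2n^{-1}\sum_i\phi^{(1)}(U_i)+O_{\mathbb P}(1/n)$ by (A.1), and the classical central limit theorem applies. ∎

### C.2 Proof of Proposition 3.1

Let $\bar\xi$ be the mean of the signs, and put $y_i=\xi_i-\bar\xi$.

**Example 3.1.** Let $Z=\sqrt n\,\bar\xi$ and $Y_\pi=n^{-1/2}\sum_i\xi_iy_{\pi(i)}$. Then $\bar a=(Z^2-1)/(n-1)$. For every $\pi$, direct summation gives
$$R_i^\pi=\sqrt n\,\xi_i(Zy_{\pi(i)}+Y_\pi)-\{2+(n-2)\bar a\}y_{\pi(i)}.$$
Thus $R^\pi=2nZY_\pi$. The first terms have sum of squares $n^2\{Z^2(1-\bar\xi^2)+Y_\pi^2\}$, and the second terms have sum of squares $O_{\mathbb P}(n)$. Uniformly in $\pi$,
$$T^\pi=\frac{ZY_\pi}{(Z^2+Y_\pi^2)^{1/2}+O_{\mathbb P}(n^{-1/2})}.$$
At the identity, $Y_\pi=\sqrt n(1-\bar\xi^2)$, so $T=Z+o_{\mathbb P}(1)$. For uniform $\pi$, $\mathbb E^\pi Y_\pi^2\le2$. Since $Z\rightsquigarrow\mathcal N(0,1)$, the difference
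$$|T|-|T^\pi|=|Z|\{1-|Y_\pi|/(Z^2+Y_\pi^2)^{1/2}\}+o_{\mathbb P}(1)$$
is positive with probability tending to one. Hence $\mathbb Ep_{|T|}\to0$.

**Example 3.2.** Since $d_{ij}^2=(y_i-y_j)^2$, we have $(a_{ij}-\bar a)(b_{ij}-\bar b)=4y_iy_j+2\bar dd_{ij}-\bar d^2$. Therefore
$$R_i=-4y_i^2+(n-1)(2\bar d\,\bar d_i-\bar d^2).$$
The array $d$ is centered and degenerate. By (A.1) and (A.2), $\bar d=O_{\mathbb P}(1/n)$ and $\sum_i\bar d_i^2=O_{\mathbb P}(1)$. Hence $\sum_i(R_i+4y_i^2)^2=O_{\mathbb P}(1)$, and $T/\sqrt n\to-1/2$ in probability. The permutation distribution tends to $\Phi$ by Theorem 3.1(1). Both claims follow. ∎

### C.3 Proof of Theorem 4.1

**Step I. Remove the estimated coefficients.** Let $u$ be a fixed linear combination of the coordinates of $(z,e,b)$. Under (F) or (L), $u_{12}$ is $n$-Lindeberg. By (A.1), the average of $u_{ij}^2\mathbf 1\{u_{ij}^2\le\epsilon n\}$ has variance at most $2\epsilon\mathbb Eu_{12}^2$. It follows that, in probability,
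$$\overline{zz^\top}\to I,\qquad\overline{e^2}\to1,\qquad\overline{bb^\top}\to I.\tag{C.1}$$
Write $\hat e=e-z^\top\hat\delta$ and $\hat x=x-\hat\Gamma^\top z$. The arrays $ze$, $zx^\top$ and $b$ are centered. So (4.1), (A.1) and (C.1) show that $\hat\delta$, $\hat\Gamma$ and $\bar b$ are $O_{\mathbb P}(n^{-1/2})$.

Let $\langle u\rangle_g$ be the average of $u$ over the dyads in $I_g$. For $D_g=\langle xz^\top\rangle_g$ and for $D_g=\langle z\hat e\rangle_g$, we claim
$$\Big\|\sum_gD_g\Big\|^2+\sum_g\|D_g\|^2=O_{\mathbb P}(m/\ell).\tag{C.2}$$
The block averages of $xz^\top$ and $ze$ are independent across blocks and centered, with second moments $O(1/\ell)$. The remaining part satisfies $(\sum_g\|\langle zz^\top\rangle_g\hat\delta\|)^2=O_{\mathbb P}(m^2/n)=O_{\mathbb P}(m/\ell)$. This proves (C.2).

Let $\Omega=2(\ell)_2H_2+4(\ell)_3H_1=m(\ell)_2^2V_n$, so that $\|\Omega^{-1/2}\|=O(1/\ell)$. Put $Y_g=(\ell)_2\Omega^{-1/2}(\langle\phi\rangle_g-\theta)$. The identity $\hat e\hat x=\phi-xz^\top\hat\delta-\hat\Gamma^\top z\hat e$ and (C.2) give
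$$\Omega^{-1/2}S_g=Y_g+m^{-1/2}\mu_n+\Delta_g,$$
where
$$\Big\|\sum_g\Delta_g\Big\|^2+\sum_g\|\Delta_g\|^2=O_{\mathbb P}(\ell^2\cdot n^{-1}\cdot m/\ell)=O_{\mathbb P}(1).\tag{C.3}$$

**Step II. Find the limit.** The $Y_g$ are i.i.d. with mean zero and identity covariance. Each coordinate is the standardized block sum of $\psi=t^\top(\phi-\theta)$ for some unit vector $t=t_n$.

Under (L), Lemma A.1(a) applies. Under (F), write $\phi^{(1)}=M\beta$ with a constant matrix $M$ and $\mathbb E\beta\beta^\top=I$. Then $f=t^\top\phi^{(1)}$ satisfies $f^2/\mathbb Ef^2\le\|\beta\|^2$, so Lemma A.1(b) applies. The Lindeberg–Feller theorem and the accompanying law of large numbers give
$$m^{-1/2}\sum_gY_g\rightsquigarrow\mathcal N(0,I),\qquad m^{-1}\sum_gY_gY_g^\top\to I\ \text{ in probability}.$$
Let $\bar\phi_{\mathrm B}=m^{-1}\sum_g\langle\phi\rangle_g$. For bounded $\mu_n$, (C.3) yields
$$W=\Big\|m^{-1/2}\sum_gY_g+\mu_n\Big\|^2+o_{\mathbb P}(1)=\|V_n^{-1/2}\bar\phi_{\mathrm B}\|^2+o_{\mathbb P}(1),\tag{C.4}$$
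together with the signed version for $T_{\mathrm B}$.

If $\|\mu_n\|\to\infty$, use $W\ge(\sum_gt^\top S_g)^2/\sum_g(t^\top S_g)^2$ with $t=\Omega^{-1/2}\mu_n/\|\mu_n\|$. This gives
$$W\ge\frac{\{\|\mu_n\|+O_{\mathbb P}(1)\}^2}{O_{\mathbb P}(1+\|\mu_n\|^2/m)}\to\infty.$$

**Step III. Compare with the full average.** By symmetry, $\operatorname{Cov}(\phi_{ij},\bar\phi)=\operatorname{Var}(\bar\phi)$ for every dyad. Hence $\operatorname{Var}(\bar\phi_{\mathrm B}-\bar\phi)=V_n-\operatorname{Var}(\bar\phi)$. Let $V_0=4H_1/n$. If $\ell\lambda_{\min}(H_1)\to\infty$, then $V_0^{-1/2}V_nV_0^{-1/2}$ and $V_0^{-1/2}\operatorname{Var}(\bar\phi)V_0^{-1/2}$ both tend to $I$. So $V_0^{-1/2}(\bar\phi_{\mathrm B}-\bar\phi)=o_{\mathbb P}(1)$, and (C.4) gives part 2. ∎

### C.4 Proof of Theorem 4.2

Let $\tilde b=b-\bar b$, and let $\sigma,\pi,\pi'$ be independent permutations. Define
$$N_g(\sigma,\pi)=\sum_{i\ne j\in I_g}\hat e_{\sigma(i)\sigma(j)}\tilde b_{\pi(i)\pi(j)},$$
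and let $\hat\Omega$ be the covariance of $N_1(\sigma,\pi)$ given the data. Both $\hat e$ and $\tilde b$ sum to zero. By Step I of Section C.3, they differ from $e$ and $b$ by arrays with mean square $O_{\mathbb P}(1/n)$. So (C.1) also holds for them, and Lemma B.3 gives $\|\hat\Omega^{-1/2}\|=O_{\mathbb P}(1/\ell)$.

It suffices to prove the theorem along a further subsequence of any given subsequence. We may therefore assume that countably many convergences in probability hold almost surely. In Steps I and II we condition on such a realization of the latent variables.

**Step I. Verify the conditional Lindeberg condition.** Fix any unit vectors $t=t_n$. Apply Lemma B.3 to $\hat e$ and $t^\top\tilde b$, whose normalizing factors tend to one. We show that the resulting array $\psi^*$ satisfies the hypotheses of Lemma A.1.

*Case (L).* For condition (a), it suffices to show that, for each rational $\epsilon>0$,
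$$\frac\ell{(n)_2^2}\sum_{i\ne j}\sum_{k\ne l}G_{\epsilon m}(\hat e_{ij}\|\tilde b_{kl}\|)\to0\quad\text{in probability}.\tag{C.5}$$
By (A.3), we may replace $\hat e,\tilde b$ by $e,b$, at the cost of constant factors and an error $O_{\mathbb P}(\ell/n)$. Pairs of disjoint dyads then contribute at most $\ell\,\mathbb EG_{\epsilon m}(e_{12}\|b_{34}\|)=o(1)$ in expectation. Overlapping pairs contribute at most
$$\frac{4\ell}n\Big(\max_i\frac1{n-1}\sum_{j\neq i}e_{ij}^2\Big)\overline{\|b\|^2}.$$
For every $\epsilon'>0$, the maximum is at most $\epsilon'm+n\overline{G_{\epsilon'm}(e)}$. By (L) and (C.1), the contribution is at most $4\epsilon'+o_{\mathbb P}(1)$. This proves (C.5).

*Case (F).* By the strong law, the empirical laws of $\hat e_{ij}^2$ and $\|\tilde b_{ij}\|^2$ are UI. Products of independent UI variables are UI, so $(\psi_{12}^*)^2$ is UI.

Let $J,J'$ be independent and uniform on $[n]$. Up to a factor tending to one, the first-order projection of $\psi^*$ is the product of the $J$th row mean of $\hat e$ and the $J'$th row mean of $t^\top\tilde b$. By (A.2), this product differs from
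$$f=e^{(1)}(U_J)\,t^\top b^{(1)}(U_{J'})$$
by a variable with conditional mean square $O_{\mathbb P}(1/n)=o_{\mathbb P}(1/\ell)$, uniformly in $t$.

Write $b^{(1)}=M\beta$ with $\mathbb E\beta\beta^\top=I$. The empirical second moments of $e^{(1)}$ and $\beta$ converge almost surely. So for large $n$, either $f=0$ or the ratio of $f^2$ to its conditional mean is at most
$$2\,e^{(1)}(U_J)^2\,\|\beta(U_{J'})\|^2/\eta_{1,e}.$$
This bound is conditionally UI by the strong law. Hence condition (b) holds.

In both cases, Lemmas A.1 and B.3 show that every coordinate of $\hat\Omega^{-1/2}N_1(\sigma,\pi)$ is conditionally $m$-Lindeberg.

**Step II. Obtain a joint limit.** Stack $\hat\Omega^{-1/2}N_g(\sigma,\pi)$ and $\hat\Omega^{-1/2}N_g(\sigma,\pi')$ into $Y_g\in\mathbb R^{2p}$. Since $\hat e$ and $\tilde b$ sum to zero, $Y_g$ has mean zero given any one of the three permutations. Its two halves are independent given $\sigma$, so its covariance is $I_{2p}$. Apply Lemma B.2 with $d=3$ to each unit linear combination. The Cramér–Wold device and polarization give
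$$m^{-1/2}\sum_gY_g\rightsquigarrow\mathcal N(0,I_{2p}),\qquad m^{-1}\sum_gY_gY_g^\top\to I_{2p}\ \text{ in probability}.\tag{C.6}$$
By dominated convergence, (C.6) also holds unconditionally.

**Step III. Return to the permuted statistic.** Relabeling all the data by $\sigma$ preserves their law and the value of $\hat\Omega$. It turns $N_g(\mathrm{id},\pi)$ into $N_g(\sigma,\sigma\circ\pi)$. The permutations $\sigma$, $\sigma\circ\pi$ and $\sigma\circ\pi'$ are independent and uniform. Hence (C.6) holds unconditionally with $\sigma$ replaced by the identity.

The block sums computed from $(A,B_\pi,C)$ are
$$S_g^\pi=N_g(\mathrm{id},\pi)-(\ell)_2(\hat\Gamma^\pi)^\top\langle z\hat e\rangle_g,\qquad\hat\Gamma^\pi=(\overline{zz^\top})^{-1}\,\overline{z\tilde b_\pi^\top}.$$
In the last average we may center $z$, because $\tilde b$ sums to zero. Lemma B.3 with $\ell=n$ then gives $\hat\Gamma^\pi=O_{\mathbb P}(n^{-1/2})$. By (C.2), the differences $\hat\Omega^{-1/2}\{S_g^\pi-N_g(\mathrm{id},\pi)\}$ satisfy (C.3). Therefore $(W^\pi,W^{\pi'})$ converges to a pair of independent $\chi^2_p$ variables.

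**Step IV. Conclude.** We use the argument of Hoeffding (1952). By Step III,
$$\mathbb E\mathcal L(t;W^\pi)\to\mathbb P(\chi_p^2\le t),\qquad\mathbb E\mathcal L(t;W^\pi)^2=\mathbb P(W^\pi\le t,W^{\pi'}\le t)\to\mathbb P(\chi_p^2\le t)^2.$$
This gives convergence in probability for each $t$. Monotonicity and continuity of the limit make it uniform. The argument for $T_{\mathrm B}$ is identical. ∎

### C.5 Proof of Theorem 4.3

Exactness was noted after Definition 2.1. Let $F_p$ be the $\chi_p^2$ distribution function. Theorem 4.2 gives $p_W=1-F_p(W)+o_{\mathbb P}(1)$. Under $\mathrm H_{0\mathrm w}$, this is asymptotically uniform by Theorem 4.1.

For the last claim, take any sequence of laws in $\mathcal P_0$. Each $\zeta$ in (L) has UI $s$th power; for $e_{12}b_{34}$ this follows from independence. Since $\ell m^{1-s/2}=O(1)$ and $m\to\infty$,
$$\ell\,\mathbb EG_{\epsilon m}(\|\zeta\|)\le\ell(\epsilon m)^{1-s/2}\,\mathbb E[\|\zeta\|^s\mathbf 1\{\|\zeta\|^2>\epsilon m\}]\to0.\tag{C.7}$$
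So (L) holds along every sequence. Pólya's theorem gives the stated uniformity. ∎

### C.6 Proof of Theorem 5.1

Standardize $a$ and $b$, and write $\eta=\eta_{1,\phi}$. For $\ell\asymp n^{1-2/s}$, (C.7) gives (L), and $V_n\asymp r_n^2$. In part 3, $V_n\sim4\eta/n$. Theorems 4.1 and 4.2 therefore give part 1 and the claims on $T_{\mathrm B}$ in part 3.

For the upper bounds on power, let $\varphi_n$ be an $s$-valid test and let $P_n$ be the given laws. We may pass to subsequences, because a regular null subsequence can be completed with one fixed null law.

**Step I. Hide a small correlation in rare units.** The construction follows the idea of Bahadur and Savage (1956). Suppose $\epsilon_n=|\theta_n|n^{1-1/s}\to0$. We construct a nearby null law $Q_n$, taking $Q_n=P_n$ if $\theta_n=0$.

Mark each unit independently with probability $\epsilon_n/n$. A dyad has a marked endpoint with probability $w\in[\epsilon_n/n,2\epsilon_n/n]$. On each such dyad, replace $(a,b)$ by an independent uniform sign times
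$$\sqrt D\,(1,-\operatorname{sign}\theta_n),\qquad D=(1-w)|\theta_n|/w.$$
The resulting law $Q_n$ satisfies Assumption 2.1 and has zero means and zero covariance. Moreover,
$$wD^s\le|\theta_n|^sw^{1-s}\le\epsilon_n,\qquad wD^{s/2}\le w+wD^s.$$
The replacement thus changes $a$, $b$ and $ab$ by $o(1)$ in $L^s$, so $Q_n$ is $s$-regular for large $n$. With probability at least $1-\epsilon_n$, no unit is marked. Consequently
$$\limsup_n\mathbb E_{P_n}\varphi_n\le\limsup_n\mathbb E_{Q_n}\varphi_n\le\alpha.$$

**Step II. Prove the bound in part 3.** Here $\ell\eta\to\infty$. Applied to $\psi=\phi-\theta_n$, (A.4) supplies a centered function $g$ with $\sup|g|=o(\sqrt n)$ and $\|g-\phi^{(1)}/\sqrt\eta\|_2\to0$. Put $t=\theta_n/\{2\mathbb E(g\phi^{(1)})\}$, so that $\sqrt n\,t\to\mu$.

Let $P_n'$ be obtained by giving each $U_i$ the density $1-tg$ relative to its original law. This density tends to one uniformly. We have
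$$\mathbb E_{P_n'}(ab)=\theta_n-2t\,\mathbb E(g\phi^{(1)})+t^2\mathbb E\{\phi_{12}g(U_1)g(U_2)\}=O(1/n).$$
Under $P_n'$, the means of $a$ and $b$ are $O(n^{-1/2})$ and their variances tend to one. Hence $P_n'$ is $s$-regular for large $n$ and has correlation $O(1/n)$. Step I gives $\limsup_n\mathbb E_{P_n'}\varphi_n\le\alpha$.

Let $L_n=\prod_i\{1-tg(U_i)\}$. Since $\sup|tg|\to0$ and $nt^2\mathbb Eg^2\to\mu^2$, a Taylor expansion gives $\log L_n\rightsquigarrow\mathcal N(-\mu^2/2,\mu^2)$ under $P_n$. For every $k>0$,
$$\mathbb E_{P_n}\varphi_n\le k\,\mathbb E_{P_n'}\varphi_n+\mathbb E_{P_n}(1-kL_n)_+.$$
Take $k=\exp\{\mu\Phi^{-1}(1-\alpha)-\mu^2/2\}$. The last expectation then tends to $\Phi\{\mu-\Phi^{-1}(1-\alpha)\}-k\alpha$, which proves the bound.

**Step III. Prove parts 2 and 4.** For part 2, pass to a subsequence along which $n^{1-2/s}\eta$ is bounded or tends to infinity. In the first case, $r_n\asymp n^{1/s-1}$ and Step I applies. In the second, Step II applies with $\mu=0$.

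In part 4, sufficiency is Theorem 4.3. For necessity, suppose $\ell/n^{1-2/s}\to\infty$ along a subsequence. Let $(a_{ij},b_{ij})$ be i.i.d. pairs of uniform signs with correlation $\theta_n$, where
$$(n\ell)^{-1/2}\ll\theta_n\ll n^{1/s-1}.$$
These laws are bounded, so they are $s$-regular and satisfy (L). Since $\mu_n\asymp\sqrt{n\ell}\,\theta_n\to\infty$, the power of QAP with $W$ tends to one. By part 2, the test is not $s$-valid. ∎
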